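# Universally consistent and perfect vertex classification for sparse latent position graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex classifiers that attain the Bayes risk are known for latent position graphs with restricted kernels and large degrees. We give one polynomial-time classifier that attains it for every integrable kernel, provided only that the average degree and the number of observed labels diverge. Both conditions are necessary. For bounded kernels with totally bounded rows, which include all continuous kernels on compact spaces, we also determine the sharp threshold for classifying every vertex correctly. The classifier comes arbitrarily close to this threshold without knowing the kernel. Finally, we show that nearest neighbors on an adjacency spectral embedding of prescribed, moderately growing dimension is not universally consistent.

## 1 Introduction

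Networks often come with partial annotation. We may know the function of some proteins in an interaction network, or the subject of some articles in a citation graph. Vertex classification is the task of inferring the remaining labels. For independent observations in Euclidean space, Stone's theorem [23] supplies a rule whose error tends to the Bayes risk under every distribution. In a graph, the features behind the edges and labels are latent, and we ask whether a single rule can still succeed for every model.

We consider three nested classes of latent position models:

- bounded kernels of finite rank, such as stochastic blockmodels and random dot product graphs;
- bounded kernels whose rows form a totally bounded set, such as continuous kernels on compact spaces;
- arbitrary integrable kernels, which allow heavy-tailed degrees.

Sussman, Tang and Priebe [24] proved that nearest neighbors on the adjacency spectral embedding is consistent for dense random dot product graphs of known dimension. Tang, Sussman and Priebe [26] treated universal kernels on compact spaces, using linear classifiers in a growing dimension. Later embedding results cover further kernels of infinite rank under conditions on their eigenvalues [16, 25]. Singular value thresholding estimates the edge probabilities of any bounded kernel when the degrees are at least logarithmic [7, 28].

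These arguments rely on concentration in the spectral norm, which can fail for small degrees and for unbounded kernels. They also do not determine when *every* vertex can be classified correctly. Sharp answers to that question are known in structured models. Abbe and Sandon [1, 2] found the threshold for blockmodels; see [17] for a recent algorithm. There are also sharp results for degree-corrected blockmodels [12] and for geometric blockmodels with observed locations [13]. Almost exact recovery under a latent geometry is studied in [4]. We know of no sharp threshold for a general unknown kernel.

Our first theorem gives consistency over the whole third class, at every diverging degree (Theorem 2.5). It rests on an estimate of the individual rows of the kernel (Lemma 2.4). Our second theorem gives the optimal error exponent over the second class, and hence the threshold for perfect classification (Theorem 2.6). When the classes are connected, the same threshold governs clustering without labels (Corollary 4.3). Our last theorem shows that letting the dimension grow along a fixed schedule does not make the rule of [24] universal (Theorem 5.1).

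Several ingredients come from earlier work. We use the Frieze–Kannan regularity argument [11], made algorithmic for sparse matrices in [3, 8], and concentration in the cut norm as in [14]. Splitting the graph and counting neighbors in each cell follow [1]. Voting in the cells of random prototypes is due to Györfi and Weiss [15]. Deducing an error-free result from bounds on individual embedded rows is a technique of Lyzinski et al. [19].

## 2 Setting and main theorems

We first define the model and its Bayes risk, then describe the classifier and state the results.

### 2.1 Latent position graphs and the Bayes risk

**Definition 2.1 (Labeled latent position graph).** Let $(\mathcal X,\mu)$ be a standard probability space, and let $W:\mathcal X^2\to[0,\infty)$ be symmetric with $0<\|W\|_1<\infty$. Let $(X_i,Y_i)$, $i\in[n]$, be i.i.d. in $\mathcal X\times[K]$ with $X_i\sim\mu$. Given these, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means
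$$P_{ij}=\min\{1,\rho W(X_i,X_j)\},$$
and $A_{ii}=P_{ii}=0$. We observe $A$ and the labels on an independent, uniformly random set $\mathcal L$ of $m<n$ vertices.

The kernel and the law of $(X,Y)$ are fixed and unknown, while $\rho\in(0,1]$ and $m$ depend on $n$. We assume that $\rho\to0$ or $\rho W\le1$, and put $\Delta=n\rho$. The risk of a classifier is $L_n=\mathbb P(\hat Y_v\ne Y_v)$, where $v$ is a uniformly random unlabeled vertex.

The graph carries information about $x$ only through its *row* $W_x=W(x,\cdot)\in L^1(\mu)$. To make this precise, let $\mathcal F_W$ be the $\sigma$-field generated by the null sets and the functions
$$Wh(x)=\int W(x,x')h(x')\,d\mu(x'),\qquad h\text{ bounded}.$$
Write $\bar f=\mathbb E[f\mid\mathcal F_W]$. By symmetry,
$$\langle f,Wh\rangle=\langle \bar f,Wh\rangle=\langle W\bar f,h\rangle=\langle W\bar f,\bar h\rangle$$
for bounded $f,h$. Thus $W$ agrees almost everywhere with an $\mathcal F_W\otimes\mathcal F_W$-measurable kernel. From now on we equip $\mathcal X$ with $\mathcal F_W$. This is the usual removal of twins [18], and it leaves the law of the graph and labels unchanged. Set
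$$\eta_y(x)=\mathbb P(Y=y\mid X=x),\qquad g^*(x)=\arg\max_y\eta_y(x),\qquad L^*=1-\mathbb E\max_y\eta_y(X).$$

*Remark.* If $x\mapsto W_x$ is injective, then $L^*$ is the ordinary Bayes risk given the latent position, as in [24, 26]. In all cases $Y_v$ is independent of the data given $X_v$, so every classifier satisfies
$$L_n-L^*=\mathbb E\big[\max_y\eta_y(X_v)-\eta_{\hat Y_v}(X_v)\big]\ge0.\tag{2.1}$$

### 2.2 Classification

For an $n\times n$ matrix $B$, let $\|B\|_\square=n^{-2}\max_{u,z\in\{\pm1\}^n}u^\top Bz$. Alon and Naor [3] give a deterministic polynomial-time algorithm that returns sign vectors $u,z$ with
$$n^{-2}u^\top Bz\ge c_0\|B\|_\square,\tag{2.2}$$
where $c_0\in(0,1)$ is an absolute constant. The *averaging matrix* of a partition of $[n]$ replaces each coordinate of a vector by its mean over the corresponding cell.

**Definition 2.2 (Count embedding).** Let $s=2^J\ge2$.

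1. Mark each pair of vertices independently with probability $1/s$. Let $A'$ contain the edges on marked pairs, and let $A''=A-A'$.
2. Start with the trivial partition, with averaging matrix $\Pi_0$. For $t=1,\dots,J$, apply (2.2) to $A'-\Pi_{t-1}A'$ to get $u_t,z_t$. Split every cell by the sign of $u_t$, and let $\Pi_t$ be the new averaging matrix.
3. For each of the at most $s$ final cells $C$, put $\hat X_i(C)=\sum_{j\in C}A''_{ij}$.

We compare count vectors by a power divergence [10]. For a fixed $\kappa\in(0,1/2]$ and $a,b\ge0$, let
$$\psi(a,b)=\kappa^{-1}\big[(1-\kappa)a+\kappa b-a^{1-\kappa}b^\kappa\big].$$

**Definition 2.3 (Prototype classifier).**

1. Draw prototypes $p_1,\dots,p_s$ independently and uniformly from $[n]$.
2. Assign each vertex $i$ to its *nearest* prototype $\pi(i)$, the one minimizing $\sum_C\psi(\hat X_i(C),\hat X_p(C))$. Break ties by order of drawing. The vertices assigned to a prototype form its *region*.
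3. Retain the prototypes whose regions contain at least $n/s^2$ vertices. Give each the most frequent observed label in its region, breaking ties arbitrarily.
4. Let $\hat Y_i$ be the label given to the retained prototype nearest to $i$.

At least one prototype is retained. For $s\le n$ the procedure runs in polynomial time.

### 2.3 Main theorems

We use the following notation:

- $\|u\|_n=n^{-1}\sum_j|u(j)|$ for $u\in\mathbb R^n$;
- $w_i(j)=W(X_i,X_j)$ for $j\ne i$, and $w_i(i)=0$;
- $\mathbf W$ is the matrix with rows $w_i$;
- $\hat w_i(j)=\hat X_i(C)/(\rho|C|)$ for $j\in C$.

Our condition on the tuning parameter is

**(A0)** $s\to\infty$, $s=o(\Delta)$, and $s^3=o(m)$.

It can be met whenever $\Delta\to\infty$ and $m\to\infty$. The following lemma says that the embedding recovers most rows of the kernel.

**Lemma 2.4.** *If $s\to\infty$ and $s=o(\Delta)$, then $\mathbb E\,n^{-1}\sum_i\|\hat w_i-w_i\|_n\to0$.*

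*Remark.* The vectors $\rho\hat w_i$ are computed from the data alone. They therefore estimate the edge probabilities of any integrable kernel in polynomial time, with vanishing relative $L^1$ error. Borgs, Chayes, Cohn and Ganguly [5] studied estimation in this generality. Their polynomial-time method requires an atomless degree distribution.

**Theorem 2.5 (Universal consistency).** *Fix $\kappa\in(0,1/2]$ and assume (A0). For every model in Definition 2.1, the prototype classifier satisfies $L_n\to L^*$.*

Neither $\Delta\to\infty$ nor $m\to\infty$ can be dropped. Suppose that $W\le M$ and $\rho M\le1$. We may generate the graph by declaring each pair *open* with probability $\rho M$, and making an open pair an edge with probability $W(X_i,X_j)/M$. If no pair at $v$ is open, the data are independent of $Y_v$. Hence every classifier has
$$L_n-L^*\ge(1-\rho M)^{n-1}\big(1-\max_y\mathbb P(Y=y)-L^*\big).$$
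For bounded $\Delta$, this does not vanish unless a constant rule is already optimal. For bounded $m$, a constant kernel with unknown class proportions prevents universal consistency.

To count errors, we use the Chernoff–Hellinger divergence of [1], applied to rows:
$$D(f,g)=\sup_{0<t<1}\int\big(tf+(1-t)g-f^tg^{1-t}\big)\,d\mu,$$
$$I=\operatorname{ess\,inf}\{D(W_x,W_{x'}):g^*(x)\ne g^*(x')\}.$$
Let $N_{\rm err}$ be the number of unlabeled vertices with $\hat Y_i\ne g^*(X_i)$. "With high probability" means with probability tending to one.

**Theorem 2.6 (Perfect classification).** *Let $\varepsilon\in(0,1)$ and $\Delta\to\infty$. Assume that $0<I<\infty$ and that*

**(A1)** *$W$ is bounded, and $\{W_x:x\in\mathcal X\}$ is totally bounded in $L^1(\mu)$;*

**(A2)** *for some $\gamma>0$, we have $\eta_{g^*(x)}(x)\ge\eta_y(x)+\gamma$ for almost every $x$ and all $y\ne g^*(x)$.*

*Then the following hold.*

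*(a) There is a $\kappa$, depending only on $\varepsilon$, such that under (A0) the prototype classifier has $N_{\rm err}\le ne^{-(1-\varepsilon)I\Delta}$ with high probability.*

*(b) If $m\le n/2$ and $(1+\varepsilon)I\Delta\le\log n$, then every classifier, even one that knows the model, has $N_{\rm err}\ge ne^{-(1+\varepsilon)I\Delta}\ge1$ with high probability.*

Thus, for $\Delta=\beta\log n$, perfect classification is achievable in polynomial time if $\beta I>1$ and is impossible if $\beta I<1$. The number of labels may diverge arbitrarily slowly. Assumption (A1) holds for every continuous kernel on a compact metric space. Assumption (A2) is automatic when the row determines the label, and then $N_{\rm err}$ counts actual mistakes.

*Remark.* The parameter $s$ can be chosen from the data. Let $\bar d$ be the observed average degree, and take the largest power of two not exceeding $\max\{2,\min(m,\bar d)^{1/4}\}$. Since $\bar d/\Delta\to\|W\|_1$ in probability, this choice agrees with high probability with one of three deterministic sequences satisfying (A0). Theorems 2.5 and 2.6(a) carry over by (2.1) and a union bound.

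**Example 1 (A singular kernel).** On the circle, let $W(x,x')=\operatorname{dist}(x,x')^{-3/4}$. This kernel is not square integrable, and its degree function is constant. Distinct points have distinct rows. Theorem 2.5 therefore attains the Bayes risk given the true position, for any label distribution, even with $\Delta=\log\log n$.

**Example 2 (Hidden geometry and degree correction).** Let $X=(\sigma,\theta,z)$ have independent coordinates. The label $\sigma$ is uniform on $\{1,2\}$, the weight $\theta$ has mean one and support $[\theta_0,\theta_1]\subset(0,\infty)$, and $z$ is uniform on a torus. For a bounded even probability density $\phi$ and $a\ne b$, let
$$W(x,x')=\theta\theta'\phi(z-z')\big(a\mathbf 1\{\sigma=\sigma'\}+b\mathbf 1\{\sigma\ne\sigma'\}\big).$$
For points with different labels, the integral defining $D$ equals
$$\frac{a+b}2\big(t\theta+(1-t)\theta'\big)-\theta^t\theta'^{\,1-t}\,\frac{a^tb^{1-t}+b^ta^{1-t}}2\int\phi(z-u)^t\phi(z'-u)^{1-t}du.$$
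The last integral is at most one, and it tends to one uniformly in $t$ as $z'\to z$. Taking $t=1/2$ bounds $I$ from below, and letting $z'\to z$ and $\theta,\theta'\to\theta_0$ gives a matching upper bound. Hence
$$I=\theta_0(\sqrt a-\sqrt b)^2/2.$$
The threshold does not depend on $\phi$, although neither $\phi$ nor the locations are known.

## 3 Proof of Theorem 2.5

We begin with some elementary bounds. An averaging matrix $\Pi$ is a doubly stochastic orthogonal projection, so it contracts both $\|\cdot\|_n$ and $\|\cdot\|_\square$. Consequently, if $\Pi z=z$ and $\Pi Z=Z$, then
$$\|u-\Pi u\|_n\le2\|u-z\|_n,\qquad\|B-\Pi B\|_\square\le2\|B-Z\|_\square.\tag{3.1}$$
Also, $\|B\|_\square$ is at most the mean absolute entry of $B$.

For a function $f$ on $\mathcal X$, write $\mathbf f=(f(X_j))_{j\le n}$. For nonnegative vectors, let $\Psi(u,z)=n^{-1}\sum_j\psi(u(j),z(j))$. By homogeneity,
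$$\sum_C\psi(\hat X_i(C),\hat X_p(C))=\Delta\,\Psi(\hat w_i,\hat w_p).$$

**Lemma 3.1.** *For nonnegative vectors $u,z,z'$:*

*(i) $\Psi(u,z)\le\kappa^{-1}\|u-z\|_n$;*

*(ii) $\|u-z\|_n\le\Psi(u,z)+2\sqrt{\Psi(u,z)\min(\|u\|_n,\|z\|_n)}$;*

*(iii) $|\Psi(u,z)-\Psi(u,z')|\le\|z-z'\|_n+\kappa^{-1}\|u\|_n^{1-\kappa}\|z-z'\|_n^\kappa$.*

*Proof.* The weighted arithmetic and geometric means both lie between $a$ and $b$, which gives (i).

For $a,b>0$, the function $\kappa\mapsto(1-\kappa)a+\kappa b-a^{1-\kappa}b^\kappa$ is concave and vanishes at zero. Comparison with $\kappa=1/2$ gives $\psi(a,b)\ge(\sqrt a-\sqrt b)^2$, and this extends to $a,b\ge0$ by continuity. Combine this with
$$|a-b|\le(\sqrt a-\sqrt b)^2+2|\sqrt a-\sqrt b|\sqrt{\min(a,b)}$$
and Cauchy–Schwarz to obtain (ii).

Part (iii) follows from $|b^\kappa-b'^\kappa|\le|b-b'|^\kappa$ and Hölder's inequality. ∎

**Lemma 3.2.** *If $s\to\infty$ and $s=o(\Delta)$, then $\mathbb E\|\mathbf W-\Pi_J\mathbf W\|_\square\to0$.*

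*Proof.* Put $\tilde A=sA'/\rho$. We first show that
$$\mathbb E\|\tilde A-\mathbf W\|_\square\to0.\tag{3.2}$$
Let $U$ be the strictly upper triangular part of $A'-P/s$. Condition on the latent positions. For fixed sign vectors, $u^\top Uz$ is a sum of independent centered variables bounded by one, with total variance at most $\sigma^2=\sum_{i<j}P_{ij}/s$. Its moment generating function is at most $e^{\lambda^2\sigma^2}$ for $0<\lambda\le1$. There are $4^n$ pairs $(u,z)$, so
$$\mathbb E\max_{u,z}u^\top Uz\le\frac{n\log4}{\lambda}+\lambda\,\mathbb E\sigma^2,\qquad \mathbb E\sigma^2\le\frac{n\Delta\|W\|_1}{s}.$$
Taking $\lambda=\sqrt{s/\Delta}$ gives $\mathbb E\|\tilde A-P/\rho\|_\square=O(\sqrt{s/\Delta})$. Moreover, $\mathbb E\|P/\rho-\mathbf W\|_\square\le\|(W-1/\rho)_+\|_1\to0$. This proves (3.2).

Fix $R>0$ and let $B=\min(\mathbf W,R)$ entrywise. Set $e=\|\tilde A-B\|_\square$ and $b_t=\|B-\Pi_tB\|_\square$. By (2.2), (3.1) and $\Pi_tu_t=u_t$,
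$$c_0b_{t-1}-4e\le n^{-2}u_t^\top(B-\Pi_{t-1}B)z_t\le n^{-1}\|(\Pi_t-\Pi_{t-1})B\|_F.$$
The projections $\Pi_t-\Pi_{t-1}$ are mutually orthogonal, so the squares of the right sides sum to at most $R^2$. Hence $c_0b_{t-1}\le4e+R/\sqrt J$ for some $t\le J$. The partitions are nested, so (3.1) gives $b_J\le2b_{t-1}$. Therefore
$$\|\mathbf W-\Pi_J\mathbf W\|_\square\le2\|\mathbf W-B\|_\square+\frac2{c_0}\Big(4e+\frac R{\sqrt J}\Big).$$
Both $\mathbb E\|\mathbf W-B\|_\square$ and $\limsup\mathbb Ee$ are at most $\|(W-R)_+\|_1$. Let $n\to\infty$ and then $R\to\infty$. ∎

The next lemma passes from the cut norm to all functions of the latent position. It is the reason that no assumption on the spectrum of $W$ is needed.

**Lemma 3.3.** *Let $\Pi$ be any sequence of random averaging matrices with $\mathbb E\|\mathbf W-\Pi\mathbf W\|_\square\to0$. Then $\mathbb E\|\mathbf f-\Pi\mathbf f\|_n\to0$ for every $f\in L^1(\mu)$.*

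*Proof.* Let $\mathcal V$ be the set of $f$ for which the conclusion holds. It is a linear space containing the constants. It is closed in $L^1$, because $\mathbb E\|\mathbf f-\Pi\mathbf f\|_n\le2\|f\|_1$. It is closed under $f\mapsto|f|$, by (3.1) with $u=|\mathbf f|$ and $z=|\Pi\mathbf f|$.

Let $f=Wh$ with $h$ bounded. The law of large numbers, applied conditionally on each $X_i$, gives $\mathbb E\|\mathbf f-\mathbf W\mathbf h/n\|_n\to0$. Also,
$$\|(\mathbf W-\Pi\mathbf W)\mathbf h/n\|_n\le\|h\|_\infty\|\mathbf W-\Pi\mathbf W\|_\square.$$
Hence $Wh\in\mathcal V$.

By the closure properties, the sets whose indicators lie in $\mathcal V$ form a $\sigma$-field containing the null sets. Every $f\in\mathcal V$ is measurable for it, since $\min\{1,k(f-a)_+\}\to\mathbf 1\{f>a\}$ in $L^1$ as $k\to\infty$. This $\sigma$-field is therefore all of $\mathcal F_W$. Simple functions are dense, so $\mathcal V=L^1(\mu)$. ∎

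*Proof of Lemma 2.4.* Condition on the latent positions, the marks and $A'$. The partition is then fixed. For each $i$, the counts $\hat X_i(C)$ are independent sums of independent Bernoulli variables. Call their means $\lambda_i(C)$.

The conditional mean of $\hat w_i$ is $\bar w_i=\Pi_J\tilde w_i$, where $\tilde w_i(j)$ equals $P_{ij}/\rho$ on unmarked pairs and zero otherwise. Thus
$$\|\bar w_i-w_i\|_n\le\|\tilde w_i-w_i\|_n+\|\Pi_Jw_i-w_i\|_n.\tag{3.3}$$
By Cauchy–Schwarz,
$$\mathbb E\|\hat w_i-\bar w_i\|_n\le\Delta^{-1}\,\mathbb E\sum_C\sqrt{\lambda_i(C)}\le\sqrt{s\|W\|_1/\Delta}\to0.$$
The first term on the right of (3.3) has mean at most $\|W\|_1/s+\|(W-1/\rho)_+\|_1$, which tends to zero.

For the second term, approximate $W$ within $\delta$ in $L^1$ by a finite sum $\sum_la_l(x)f_l(x')$ with bounded factors. Then
$$\mathbb E\,\frac1n\sum_i\|\Pi_Jw_i-w_i\|_n\le2\delta+O(1/n)+\sum_l\|a_l\|_\infty\,\mathbb E\|\Pi_J\mathbf f_l-\mathbf f_l\|_n.$$
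The sum tends to zero by Lemmas 3.2 and 3.3, and $\delta$ is arbitrary. ∎

*Proof of Theorem 2.5.* The vertex $v$ is uniform on $[n]$ and independent of the latent positions, the embedding and the prototypes. We claim that
$$\|w_v-\hat w_{\pi(v)}\|_n\to0\quad\text{in probability}.\tag{3.4}$$
Fix $r$. Lemma 3.1(i), Lemma 2.4 and the law of large numbers give
$$\kappa\,\Psi(\hat w_v,\hat w_{\pi(v)})\le\min_{l\le r}\|\hat w_v-\hat w_{p_l}\|_n=\min_{l\le r}\|W_{X_v}-W_{X_{p_l}}\|_1+o_P(1).$$
With high probability these $r+1$ vertices are distinct. The last minimum is then the distance from a random point of a separable metric space to the nearest of $r$ independent copies. This distance tends to zero in probability as $r\to\infty$ [9]. Hence $\Psi(\hat w_v,\hat w_{\pi(v)})=o_P(1)$. Since $\|\hat w_v\|_n=O_P(1)$, Lemmas 3.1(ii) and 2.4 give (3.4).

Let $\Pi'$ be the averaging matrix of the regions. Let $Z$ have rows $\min(\hat w_{\pi(i)},R)$, so that $\Pi'Z=Z$. By (3.1),
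$$\mathbb E\|\mathbf W-\Pi'\mathbf W\|_\square\le2\|(W-R)_+\|_1+2\,\mathbb E\min\{R,\|w_v-\hat w_{\pi(v)}\|_n\}.$$
By (3.4), and because $R$ is arbitrary, the left side tends to zero. Let $V$ be the region containing $v$, and let $\bar\eta_y(V)$ be the mean of $\eta_y(X_i)$ over $V$. Lemma 3.3 now gives
$$\mathbb E|\eta_y(X_v)-\bar\eta_y(V)|\to0.\tag{3.5}$$

It remains to analyze the vote. The prototype of $V$ is retained with probability at least $1-1/s$. In that case $\hat Y_v$ maximizes
$$\hat\eta_y(V)=\frac n{m|V|}\sum_{i\in V}\mathbf 1\{i\in\mathcal L,\ Y_i=y\}.\tag{3.6}$$
Condition on $v$, the latent positions and the regions. The indicators in (3.6) have nonpositive covariances. Their means are $m\eta_y(X_i)/(n-1)$ for $i\ne v$, and zero for $i=v$. Since $|V|\ge n/s^2$, the estimate $\hat\eta_y(V)$ of $\bar\eta_y(V)$ has bias at most $2s^2/n$ and variance at most $2s^2/m$. Both tend to zero. By (2.1) and (3.5),
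$$L_n-L^*\le\frac1s+\sum_y\mathbb E\Big[|\eta_y(X_v)-\hat\eta_y(V)|\,\mathbf 1\{|V|\ge n/s^2\}\Big]\to0.\qquad∎$$

## 4 Perfect classification

We now prove Theorem 2.6. Throughout this section $W\le M$, where $M\ge1$. The first lemma gives a tail bound for each individual row, with the constant needed in the exponent.

**Lemma 4.1.** *Let $\xi_i=\Psi(\hat w_i,\bar w_i)$. If $s=o(\Delta)$, then for every fixed $a>0$,*
$$\max_i\mathbb P(\xi_i>a)\le e^{-(a-o(1))\Delta}.$$

*Proof.* Let $H(b,\lambda)=b\log(b/\lambda)-b+\lambda$. The inequality $e^{-x}\ge1-x$ gives $\psi\le H$. Condition as in the proof of Lemma 2.4, and put $H_C=H(\hat X_i(C),\lambda_i(C))$. The upper and lower Chernoff bounds give $\mathbb P(H_C>x)\le2e^{-x}$. Hence $\mathbb Ee^{\theta H_C}\le2/(1-\theta)$ for $0<\theta<1$.

The $H_C$ are independent, and $\Delta\xi_i\le\sum_CH_C$. Therefore
$$\mathbb P(\xi_i>a)\le\big(2/(1-\theta)\big)^se^{-\theta a\Delta}.$$
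Use $s=o(\Delta)$ and let $\theta\uparrow1$. ∎

The second lemma relates $\psi$ to $D$. Write
$$G_{\kappa,t}(b,c)=tb+(1-t)c-\big(tb^\kappa+(1-t)c^\kappa\big)^{1/\kappa},\qquad G_{0,t}(b,c)=tb+(1-t)c-b^tc^{1-t}.$$
We will twice use the fact that a nonnegative concave function $F$ on $(0,1)$ satisfies
$$\sup_{[\tau,1-\tau]}F\ge(1-\tau)\sup_{(0,1)}F,\qquad0<\tau<1/2.\tag{4.1}$$

**Lemma 4.2.** *(i) For $a,b,c\ge0$ and $t\in(0,1)$,*
$$t\psi(a,b)+(1-t)\psi(a,c)\ge G_{\kappa,t}(b,c).$$

*(ii) For each $\varepsilon\in(0,1)$ there is $\kappa\in(0,1/2]$ such that all nonnegative integrable $f,g$, on any probability space, satisfy*
$$\sup_t\int G_{\kappa,t}(f,g)\,d\mu\ge(1-\varepsilon/3)D(f,g).$$

*Proof.* The two sides of (i) differ by $\psi\big(a,(tb^\kappa+(1-t)c^\kappa)^{1/\kappa}\big)$, which is nonnegative.

For (ii), take $\tau=\varepsilon/6$. Consider the ratio $G_{\kappa,t}(1,c)/G_{0,t}(1,c)$ for $t\in[\tau,1-\tau]$ and $c\in[0,1)$. A Taylor expansion extends it continuously to $c=1$, with value $1-\kappa$. As $\kappa\downarrow0$, power means decrease to the geometric mean, so the ratio increases pointwise to one. By Dini's theorem the convergence is uniform.

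Homogeneity and symmetry now give $G_{\kappa,t}\ge(1-\tau)G_{0,t}$ for all arguments and all $t\in[\tau,1-\tau]$, once $\kappa$ is small. Apply (4.1) to $F(t)=\int G_{0,t}(f,g)\,d\mu$, and use $(1-\tau)^2\ge1-\varepsilon/3$. ∎

*Proof of Theorem 2.6(a).* Take $\kappa$ from Lemma 4.2(ii). For large $n$ we have $P=\rho\mathbf W$. Apply Hoeffding's inequality conditionally on $(X_i,X_q)$, and take a union bound. Uniformly over all pairs of vertices,
$$\|w_i-w_q\|_n=\|W_{X_i}-W_{X_q}\|_1+o_P(1),\tag{4.2}$$
and, whenever $g^*(X_i)\ne g^*(X_q)$,
$$\sup_t\frac1n\sum_jG_{\kappa,t}(w_i(j),w_q(j))\ge(1-\varepsilon/3)I-o_P(1).\tag{4.3}$$

*Step 1: uniform approximations.* We show that each of the following tends to zero in probability:
$$\max_i\|\bar w_i-w_i\|_n,\qquad\max_{l\le s}\|\hat w_{p_l}-w_{p_l}\|_n,\qquad\max_i\min_{p\text{ retained}}\|w_i-\hat w_p\|_n.\tag{4.4}$$

Fix $\delta>0$ and a finite $\delta$-net $\{f_l\}$ consisting of rows. By Hoeffding's inequality, with high probability every $i$ has $\|w_i-\mathbf f_l\|_n\le2\delta$ for some $l$, and lies in at most $n(1/s+\delta)$ marked pairs. Then (3.3) bounds the first quantity by
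$$M(1/s+\delta)+4\delta+\max_l\|\Pi_J\mathbf f_l-\mathbf f_l\|_n.$$
The last term is $o_P(1)$ by Lemmas 3.2 and 3.3, and $\delta$ is arbitrary.

The prototypes are drawn independently of the $\xi_i$, and $s=o(\Delta)$. Lemma 4.1 and a union bound give $\max_l\xi_{p_l}=o_P(1)$. Since $\|\bar w_i\|_n\le M$, Lemma 3.1(ii) and the bound just proved handle the second quantity.

For the third, divide $\mathcal X$ into finitely many sets whose rows have diameter at most $\delta$, and discard the null sets. With high probability, each remaining set contains a fraction of the vertices bounded away from zero. By (3.4), all but $o_P(n)$ vertices $j$ have $\pi(j)$ retained and $\|w_j-\hat w_{\pi(j)}\|_n\le\delta$. Each set thus contains such a vertex with high probability. By (4.2), the third quantity is at most $2\delta+o_P(1)$.

*Step 2: a typical vertex chooses a prototype of its own class.* Put $I'=(1-2\varepsilon/3)I$, and call $i$ *typical* if $\xi_i\le I'$. For typical $i$, Lemma 3.1(ii) bounds $\|\hat w_i\|_n$ by a constant.

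Let $q$ be either the nearest prototype to $i$ or the nearest retained one. Let $p$ attain the minimum for $i$ in the third quantity of (4.4). By Lemma 3.1(iii) and (4.4), uniformly over typical $i$,
$$\Psi(\hat w_i,w_i)\le I'+o_P(1)$$
and
$$\Psi(\hat w_i,w_q)\le\Psi(\hat w_i,\hat w_q)+o_P(1)\le\Psi(\hat w_i,\hat w_p)+o_P(1)\le I'+o_P(1).$$
By Lemma 4.2(i), the left side of (4.3) is at most $I'+o_P(1)$. Since $I'<(1-\varepsilon/3)I$, with high probability $g^*(X_q)=g^*(X_i)$ for every typical $i$ and both choices of $q$.

By Lemma 4.1 and Markov's inequality, with high probability at most $ne^{-(1-\varepsilon)I\Delta}$ vertices are not typical.

*Step 3: every retained prototype gets the right label.* Work on the events of Step 2, which do not involve $\mathcal L$ or the labels. Let $V$ be the region of a retained prototype $p$. The fraction of $i\in V$ with $g^*(X_i)\ne g^*(X_p)$ is at most $s^2e^{-(1-\varepsilon)I\Delta}=o(1)$. By (A2), for large $n$,
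$$\bar\eta_{g^*(X_p)}(V)\ge\bar\eta_y(V)+\gamma/2\qquad\text{for all }y\ne g^*(X_p).$$
Given the latent positions, the embedding and the prototypes, the statistic (3.6) has mean $\bar\eta_y(V)$ and variance at most $s^2/m$. By Chebyshev's inequality, some retained $p$ receives a label other than $g^*(X_p)$ with probability at most $16Ks^3/(\gamma^2m)$, which tends to zero. Outside this event, every typical vertex has $\hat Y_i=g^*(X_i)$. ∎

*Proof of Theorem 2.6(b).* Here $\Delta=O(\log n)$, so $n\rho^2\to0$. Generate the graph through open pairs, as described after Theorem 2.5.

*Step 1: reduction to independent tests.* Condition on $\mathcal L$, and fix a set $T$ of $\lfloor1/(4\rho M)\rfloor$ unlabeled vertices. Let $T'$ consist of the vertices of $T$ that lie in no open pair inside $T$. The number of open pairs inside $T$ is binomial with mean at most $|T|/8$. Thus $|T'|\ge|T|/2$ with high probability.

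Let $Q_x$ be the law on $\{0,1\}^{T^c}$ with independent coordinates of means $\rho W(x,X_j)$. Condition on the open pairs inside $T$, on $(X_j,Y_j)_{j\notin T'}$, on the edges avoiding $T'$, and on the classifier's own randomness. The pairs $(X_i,(A_{ij})_{j\notin T})$, $i\in T'$, are then i.i.d. with law $\mu(dx)Q_x(da)$.

Once their second components are revealed, the classifier's outputs are fixed and these $X_i$ remain independent. The chance of an error at $i$ is at least one minus the largest posterior probability of a value of $g^*(X_i)$. This bound depends only on the second component for $i$. Writing $e_n$ for its mean, we conclude that $N_{\rm err}$ stochastically dominates $\operatorname{Bin}(|T'|,e_n)$.

Choose $y\ne y'$ such that
$$\mathcal B=\{(x,x'):g^*(x)=y,\ g^*(x')=y',\ D(W_x,W_{x'})\le(1+\varepsilon/4)I\}$$
has positive measure. Then
$$e_n\ge\sum_a\min\Big\{\int_{g^*=y}Q_x(a)\,d\mu,\int_{g^*=y'}Q_x(a)\,d\mu\Big\}\ge\int_{\mathcal B}\sum_a\min\{Q_x(a),Q_{x'}(a)\}\,d\mu^{\otimes2}.\tag{4.5}$$

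*Step 2: a single test.* We use the tilting argument of Shannon, Gallager and Berlekamp [22]. Fix $(x,x')\in\mathcal B$ and $\delta\in(0,1)$, and put $f=W_x$, $g=W_{x'}$. Restrict attention to those $a$ with $a_j=0$ whenever $\min(f(X_j),g(X_j))<\delta$. On this set, define
$$\Lambda=\log(Q_x/Q_{x'}),\qquad Z(t)=\sum_aQ_x(a)^tQ_{x'}(a)^{1-t}.$$
Let $\mathbb E_t$ denote expectation under the product law $Q_x^tQ_{x'}^{1-t}/Z(t)$.

Take $t$ minimizing $Z$ on $[0,1]$. The derivative $(\log Z)'(t)=\mathbb E_t\Lambda$ is zero if $0<t<1$, nonnegative if $t=0$, and nonpositive if $t=1$. In each case,
$$\sum_a\min\{Q_x,Q_{x'}\}\ge Z(t)\,\mathbb E_t\min\{e^{(1-t)\Lambda},e^{-t\Lambda}\}\ge Z(t)\,\mathbb E_te^{-|\Lambda-\mathbb E_t\Lambda|}\ge Z(t)e^{-\sqrt{\operatorname{Var}_t\Lambda}}.$$
The function $\Lambda$ is affine in $a$, with coefficients bounded in terms of $\delta$ and $M$. Each $a_j$ has tilted mean $O(\rho)$. Hence $\operatorname{Var}_t\Lambda=O(\Delta)$.

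Expand each factor of $Z(t)$ to first order in $\rho$. The total error in the logarithm is $O(n\rho^2)$, so the law of large numbers gives
$$\log Z(t)=-\Delta\big(F(t)+o_P(1)\big),$$
$$F(t)=\int\big(tf+(1-t)g-f^tg^{1-t}\mathbf 1\{\min(f,g)\ge\delta\}\big)\,d\mu.$$
This holds uniformly on $[0,1]$, because the integrand is uniformly Lipschitz in $t$. The function $F$ is continuous, nonnegative and concave. On $[\tau,1-\tau]$ it is at most $D(f,g)+M\delta^\tau$. By (4.1), choosing first $\tau$ and then $\delta$ small gives $\sup F\le(1+\varepsilon/3)I$.

*Step 3: conclusion.* For each fixed pair in $\mathcal B$, the integrand in (4.5) is therefore at least $e^{-(1+\varepsilon/2)I\Delta}$ with high probability. By Fubini's theorem and Markov's inequality, with high probability this holds on at least half of $\mathcal B$. For some $c>0$, the binomial mean is then at least
$$c\,\frac n\Delta\,e^{-(1+\varepsilon/2)I\Delta}.$$
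Its ratio to $ne^{-(1+\varepsilon)I\Delta}\ge1$ tends to infinity. Chebyshev's inequality completes the proof. ∎

Labels entered the upper bound only in Step 3. They are unnecessary when each class forms a single connected piece, as in Example 2.

**Corollary 4.3 (Perfect clustering).** *In the setting of Theorem 2.6, suppose that $Y=g^*(X)$ and that all $K$ classes have positive probability. Suppose also that the law of $W_X$ within each class has connected support in $L^1(\mu)$. Replace the vote by single-linkage clustering of the retained prototypes into $K$ groups, using the $\ell_1$ distance between count vectors.*

*If $s\to\infty$ and $s=o(\Delta)$, then part (a) holds with $m=0$, up to a permutation of the labels. If $(1+\varepsilon)I\Delta\le\log n$, then every method clusters perfectly with probability tending to zero.*

*Proof.* By (4.2) and (4.4), uniformly over prototypes,
$$\Delta^{-1}\|\hat X_p-\hat X_q\|_1=\|W_{X_p}-W_{X_q}\|_1+o_P(1).$$
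The class supports are at distance at least $I$ from one another, since $D(f,g)\le\|f-g\|_1$. Step 1 of part (a) shows that the rows of the retained prototypes become dense in these supports. By connectedness, with high probability any two retained prototypes of one class are joined by a chain of such prototypes with steps shorter than $I/2$. Single linkage thus groups them by class, and Step 2 of part (a) gives the error bound.

For the converse, a perfect clustering together with $\lfloor n/2\rfloor$ labels yields a perfect classification, except on the event of vanishing probability that some class has no observed label. Now apply part (b). ∎

## 5 Nearest neighbors on the adjacency spectral embedding

The $d$-dimensional adjacency spectral embedding is $\hat Z=\hat V|\hat S|^{1/2}$. Here $\hat S$ holds the $d$ largest eigenvalues of $A$, ordered either algebraically or by magnitude, and $\hat V$ holds the corresponding eigenvectors.

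One might hope to make the nearest neighbor rule of [24] universal by letting $d$ grow slowly. This fails even for dense graphs. Nearest neighbors are known to fail for some distributions in infinite dimension [6, 21]. We adapt that phenomenon to a prescribed sequence of finite dimensions and to the noise in the embedding.

**Theorem 5.1.** *Let $k_n\to\infty$ with $k_n/n\to0$, and let $d_n\to\infty$ with $d_n=O(n^c)$ for some $c<1/2$. There are a continuous positive semidefinite kernel $1/2\le W\le1$ on a compact metric space, and a binary label with $L^*=0$, for which the following holds. With $\rho=1$ and $m=n-1$, the Euclidean $k_n$-nearest-neighbor rule on the $d_n$-dimensional embedding has $\limsup L_n\ge3/4$.*

*Proof.* Fix an integer $b$ with $2/b<1/2-c$. The latent position is a sequence $X=(\theta_j,a_j)_{j\ge1}$ of independent coordinates, each taking finitely many values. We build level $j$ to defeat the rule at a sample size $n_j>n_{j-1}$.

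*Construction.* Suppose the earlier levels are fixed, and let $q$ be the mass of their smallest joint atom, with $q=1$ if $j=1$. For a large $n=n_j$ to be chosen, put $k=k_n$ and
$$\epsilon_j=2^{-j-2},\qquad H_j=\lceil100/(q\epsilon_j)\rceil,\qquad N_j=\lfloor nq\epsilon_j/(4k)\rfloor.$$
Let $\theta_j$ be uniform on $N_j\le n$ points of $[0,1]^b$ at mutual distance at least $n^{-1/b}$. Let $a_j\in\mathbb R^{H_j}$ be zero with probability $\epsilon_j$, and otherwise a uniformly chosen standard basis vector. Define scales by
$$r_1=1/(4\sqrt b),\qquad\delta_j=r_jn_j^{-1/b}/10,\qquad r_{j+1}=\delta_j/n_j,$$
and set
$$\Phi(x)=(2^{-1/2},r_1\theta_1,\delta_1a_1,r_2\theta_2,\delta_2a_2,\dots),\qquad W(x,x')=\langle\Phi(x),\Phi(x')\rangle.$$
This kernel is continuous on the compact product space and takes values in $[1/2,1]$. Distinct points have distinct rows, because $\Phi$ is injective and $\mu$ has full support. Let $Y=2$ if some $a_j$ is zero, and $Y=1$ otherwise. Then $L^*=0$ and $\mathbb P(Y=1)\ge3/4$.

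All estimates below are for $n=n_j\to\infty$ with the earlier levels fixed. They are uniform in the later levels.

*The geometry at level $j$.* Let $\Phi_j$ be $\Phi$ truncated after level $j$. Its dimension does not depend on $n$, and so is eventually at most $d_n$. A *group* consists of the vertices sharing the earlier levels and $\theta_j$. Its *hubs* are the members with $a_j=0$, and they all have label 2.

Consider a test vertex $v$ with $Y_v=1$. Call the other members of its group with the same $a_j$ its *copies*. Under $\Phi_j$, its copies are at distance zero, its hubs at distance $\delta_j$, and the remaining members at distance $\sqrt2\,\delta_j$. Distinct groups are at least $10\delta_j$ apart.

Given $X_v$, the numbers of hubs and of copies are binomial, with means at least $(4-o(1))k$ and at most $(1/25+o(1))k$ respectively. With high probability there are at least $2k$ hubs and at most $k/10$ copies.

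*The embedding error.* Let $\Gamma$ be the Gram matrix of the $\Phi_j(X_i)$. The later levels change each edge probability by at most $1/n$. A symmetric matrix with independent bounded centered entries has spectral norm $O(\sqrt n)$ with high probability [27]. Hence $\|A-\Gamma\|_2=O(\sqrt n)$ with high probability.

Weyl's inequality then gives $\|\hat Z\hat Z^\top-\Gamma\|_2=O(\sqrt n)$, and this difference has rank at most $2d_n$. The Powers–Størmer inequality [20] states that $\|B^{1/2}-C^{1/2}\|_F^2\le\operatorname{tr}|B-C|$ for positive semidefinite $B,C$. Therefore
$$\|(\hat Z\hat Z^\top)^{1/2}-\Gamma^{1/2}\|_F^2=O(d_n\sqrt n).$$
The rows of these two square roots are isometric to the embedded points and to the points $\Phi_j(X_i)$, respectively. We call them the embedded and true positions. A vertex is *displaced* if its two positions differ by more than $\delta_j/10$. The number of displaced vertices is $O(n^{c+1/2+2/b})=o(n)$.

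A displaced vertex *touches* a group if it belongs to that group, or if its embedded position is within $2\delta_j$ of the true position of a member. It touches at most two groups. Thus only $o(n/k)$ groups are touched by more than $k/10$ displaced vertices. The sum of the squared group sizes has mean at most $n+n^2/N_j=O(nk)$. By Cauchy–Schwarz, these exceptional groups contain $o_P(n)$ vertices.

*The vote.* With probability at least $3/4-o(1)$, the test vertex has label 1, is not displaced, lies in no exceptional group, and has the stated numbers of hubs and copies. At least $k$ hubs then lie within embedded distance $1.2\,\delta_j$ of it.

Since $\sqrt2-0.2>1.2$, any vertex that close is a hub, a copy, or a displaced vertex touching the group. The last two kinds number at most $k/5$. The vote therefore returns label 2. Choose $n_j$ so large that $L_{n_j}\ge3/4-1/j$, and continue to the next level. ∎

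## 6 Discussion

Theorem 2.5 shows that a universally consistent vertex classifier exists exactly when the degree and the number of labels diverge. Rank, definiteness, continuity and boundedness of the kernel play no role. Under (A1) and (A2), Theorem 2.6 shows further that not knowing the kernel costs an arbitrarily small fraction of the error exponent.

The results are asymptotic for a fixed model. The regularity step converges slowly, and we make no claim about practical sample sizes. The parameter $\kappa$ depends on the desired distance from the threshold, and the critical case $\beta I=1$ is not covered. Theorem 5.1 concerns dimensions chosen in advance, so it does not exclude a spectral rule whose dimension is selected from the data.

Two questions remain. One is the error exponent when the rows are not totally bounded, where rare types of vertices may carry no observed label. The other concerns bounded degree, where $L^*$ is out of reach and the natural benchmark is the best classifier that knows the model.

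## References

[1] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.

[2] E. Abbe and C. Sandon. Recovering communities in the general stochastic block model without knowing the parameters. *NeurIPS*, 2015.

[3] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.

[4] K. Avrachenkov, L. S. Sibemberg and A. Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321, 2026.

[5] C. Borgs, J. T. Chayes, H. Cohn and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. *Ann. Statist.* 49, 2021.

[6] F. Cérou and A. Guyader. Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10, 2006.

[7] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43, 2015.

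[8] A. Coja-Oghlan, C. Cooper and A. Frieze. An efficient sparse regularity concept. *SIAM J. Discrete Math.* 23, 2010.

[9] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 1967.

[10] N. Cressie and T. R. C. Read. Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. B* 46, 1984.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[12] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Community detection in degree-corrected block models. *Ann. Statist.* 46, 2018.

[13] J. Gaudio, X. Niu and E. Wei. Exact community recovery in the geometric SBM. *SODA*, 2024.

[14] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165, 2016.

[15] L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.* 22, 2021.

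[16] J. Lei. Network representation using graph root distributions. *Ann. Statist.* 49, 2021.

[17] B. Liu, J. Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.

[18] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[19] V. Lyzinski, D. L. Sussman, M. Tang, A. Athreya and C. E. Priebe. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. *Electron. J. Stat.* 8, 2014.

[20] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.

[21] D. Preiss. Invalid Vitali theorems. *Abstracta, 7th Winter School on Abstract Analysis*, 1979.

[22] C. E. Shannon, R. G. Gallager and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. *Information and Control* 10, 1967.

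[23] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

[24] D. L. Sussman, M. Tang and C. E. Priebe. Consistent latent position estimation and vertex classification for random dot product graphs. *IEEE Trans. Pattern Anal. Mach. Intell.* 36, 2014.

[25] M. Tang and J. Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. Preprint, 2025.

[26] M. Tang, D. L. Sussman and C. E. Priebe. Universally consistent vertex classification for latent positions graphs. *Ann. Statist.* 41, 2013.

[27] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[28] J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.
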